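# Extended mean-field control under Poissonian common noise: A short proof of the relaxed necessary condition and a correction for strict controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stochastic maximum principle (SMP) of Bo, Wang, Wei and Yu for mean-field control with Poissonian common noise and dependence on the conditional state-control law. We work under their standing assumptions: a compact, possibly non-convex control set, finite jump intensity, $C^1$ coefficients with Lipschitz dynamics and growth bounds, and an initial moment of order greater than two. We give a short proof of their necessary condition for relaxed controls, without a variational equation. Counterexamples show that their necessary condition for strict controls and their two sufficient conditions are false as stated. Our argument, applied to spike variations that different agents perform at different times, proves the strict condition for all actions that leave the agent's own diffusion and jump coefficients unchanged. This restriction is sharp in general, and it disappears when those coefficients depend on the control only through the joint law. Sufficiency is recovered under convexity of Arrow's type.

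## 1 Introduction

In a mean-field control (MFC) problem, a planner minimizes the average cost of a continuum of interacting agents. The problem is called *extended* when the agents interact through the joint law of their states and controls. Under Poissonian common noise, this law is conditioned on shocks that hit all agents at once.

For convex control sets, the SMP follows from a first-order variation; see Carmona and Delarue [9], and Acciaio et al. [1] for extended problems. For non-convex sets and controlled diffusion, Peng [13] introduced a second-order adjoint process. Recent results in that direction include Spille and Stannat [15] for Brownian common noise and Ma et al. [11] for a single agent with controlled jumps. S. Bahlali [7] proposed to avoid second-order terms by averaging the coefficients against a relaxed control.

Bo et al. [8] follow this last route for extended MFC with Poissonian common noise. Their first main result is an SMP with one adjoint equation. It consists of necessary conditions for relaxed and strict controls (their Theorems 3.7 and 3.19) and two converses (Theorems 3.10 and 3.20). The relaxed case uses a calculus on $\mathcal P_2(\mathbb R^n\times\mathcal P(U))$ and a variational equation. The passage to strict controls uses a separability assumption, chattering, tightness, and the theorems of Skorokhod and Mazur. We know of no other proof in this generality.

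This SMP cannot be proved in full, because **Theorems 3.10, 3.19 and 3.20 of [8] are false as stated**. We prove the following under Assumption 1 below, which contains the standing assumptions of [8] as a special case.

Our first contribution is a short proof of the relaxed necessary condition at full strength (Theorem 3.5). It combines an exact formula for the cost increment with one Gronwall estimate.

Our second contribution is a corrected strict necessary condition (Theorem 3.6), which comes from the same computation. The minimum condition holds among the actions that give the agent the same diffusion and jump coefficients as the optimal action. Thus the whole conclusion of [8, Theorem 3.19] holds when these coefficients depend only on the state and the joint law. None of the tools listed above is needed.

The idea is shown in Figure 1. Split both the population and the time interval into $m$ equal parts, and let the groups take turns to deviate. Each agent deviates for a time $T/m$, and at each time a fraction $1/m$ of the agents deviates. The states and the joint law therefore move by $O(1/m)$, as under a convex perturbation, while the control remains strict.

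$$
\begin{array}{c|ccc}
 & I_1&I_2&I_3\\ \hline
A_1&3&1&2\\
A_2&2&3&1\\
A_3&1&2&3
\end{array}
$$

*Figure 1: Groups $A_i$ and time intervals $I_k$ for $m=3$. The $j$-th variation acts on the cells labelled $j$.*

Finally, we give the counterexamples, which also show that Theorem 3.6 is sharp, and a sufficient condition under stronger convexity (Theorem 3.7). We do not treat the results of [8] on the Hamilton–Jacobi–Bellman equation.

Several ingredients are known. Exact increment formulas go back to Rozonoer [14]; see Mou and Yong [12] for diffusions. The one we use also underlies the usual sufficiency proofs, including those in [8, 9]. Lifting to $L^2$ is due to Lions (see [9]), and the convexity argument is Arrow's [4]. Our variation is related to the diffuse spike variations of Li and Yong [10], but we have not seen the staggering across agents elsewhere. The failure of first-order conditions under controlled diffusion is classical [13, 17]. K. Bahlali et al. [6] observed that averaging the diffusion coefficient can change the value; see [5] for a recent use of the martingale-measure relaxation, which avoids this defect.

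Section 2 formulates the problem, Section 3 proves the optimality conditions, and Section 4 contains the counterexamples. Appendix A proves two routine lemmas.

*Notations.*

| Symbol | Meaning |
|---|---|
| $\mathcal P(E)$, $\mathcal P_2(E)$ | probability measures on $E$; those with finite second moment |
| $\mathcal W_2$ | the 2-Wasserstein distance, which defines the topology of $\mathcal P_2(E)$ |
| $\Vert\nu\Vert_{\rm FM}$ | supremum of $\int\varphi\,d\nu$ over 1-Lipschitz $\varphi$ bounded by 1 |
| $\vert v\vert(U)$ | total variation of a signed measure $v$ on $U$ |
| $\varphi(v)$ | $\int_U\varphi(u)\,v(du)$, used in every control argument |
| $\delta_y$ | Dirac mass at $y$ |
| $C$ | a constant that may change from line to line, independent of $m$ and $j$ |

## 2 Setup and Problem Formulation

### 2.1 Basic spaces

Fix $T>0$ and a nonempty compact subset $U$ of a Banach space. Let $(\Omega,\mathbb P)=(\Omega^1\times\Omega^2,\mathbb P^1\otimes\mathbb P^2)$. The first factor carries a $d$-dimensional Brownian motion $W$ and an independent $\sigma$-field $\mathcal H_0$ on which every law in $\mathcal P_2(\mathbb R^n)$ can be realized. The second carries a Poisson random measure $N$ with mark space $Z$ and intensity $\lambda(dz)dt$, where $\lambda(Z)<\infty$. Its compensated version is $\tilde N$. Let $\mathbb F$ be the augmented filtration generated by $\mathcal H_0,W,N$, and let $(\mathcal G_t)$ be the one generated by $N$.

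We regard $\omega^1$ as an agent. For an $\mathcal F_t$-measurable variable, conditioning on $\mathcal G_t$ is integration in $\omega^1$, denoted by $\mathbb E^1$. A prime indicates that $\omega^1$ is replaced by an independent copy, and $\mathbb E'$ integrates over that copy. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P^1)$.

A *kernel* is a measurable map $v:\Omega^1\to\mathcal P(U)$. For $\xi\in L^2(\mathbb P^1;\mathbb R^n)$, put
$$
\rho[\xi,v]:=\mathbb E^1[\delta_\xi\otimes v]\in\mathcal P_2(\mathbb R^n\times U).
$$
Let $a=\mathbb E^1[|v-\bar v|(U)]$. Changing first the state and then the kernel gives
$$
\begin{aligned}
\|\rho[\xi,v]-\rho[\bar\xi,\bar v]\|_{\rm FM}&\le \mathbb E^1|\xi-\bar\xi|+a,\\
\mathcal W_2(\rho[\xi,v],\rho[\bar\xi,\bar v])&\le\|\xi-\bar\xi\|+\operatorname{diam}(U)\sqrt a .
\end{aligned}\tag{1}
$$

### 2.2 Linear functional derivatives and assumptions

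A linear functional derivative of $\phi(\rho)$ is a continuous function $\delta\phi(\rho)(y)$ such that
$$
\phi(\bar\rho)-\phi(\rho)=\int_0^1\!\!\int\delta\phi\big(\rho+r(\bar\rho-\rho)\big)(y)\,(\bar\rho-\rho)(dy)\,dr. \tag{2}
$$
For $y=(x',u')$, we set $\partial_\mu\phi:=\partial_{x'}\delta\phi$.

The coefficients are $b,\sigma,f$, which depend on $(x,\rho,u)$, together with $\gamma(x,\rho,u,z)$ and $g(x,\mu)$. Here $\mu$ is the first marginal of $\rho$. Put $w:=1+|x|+(\int|x'|^2\mu(dx'))^{1/2}$.

**Assumption 1.** Each $\phi\in\{b,\sigma,\gamma(\cdot,z),f,g\}$ is jointly continuous and has jointly continuous derivatives $\partial_x\phi$, $\delta\phi$, $\partial_\mu\phi$. The dependence on $z$ is measurable. The following hold uniformly in all arguments.

- **(A.1)** For $\phi\in\{b,\sigma,\gamma(\cdot,z)\}$, we have $|\phi|\le Cw$, $|\partial_x\phi|+|\partial_\mu\phi|\le C$, and
$$|\phi(x,\rho,u)-\phi(\bar x,\bar\rho,u)|\le C(|x-\bar x|+\|\rho-\bar\rho\|_{\rm FM}).$$
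- **(A.2)** For $\phi\in\{f,g\}$,
$$|\phi|\le Cw^2,\qquad|\delta\phi|\le C(w^2+|x'|^2),\qquad|\partial_x\phi|+\|\partial_\mu\phi\|_{L^2(\rho)}\le Cw.$$
- **(A.3)** The initial state $X_0$ is $\mathcal H_0$-measurable and belongs to $L^\kappa$ for some $\kappa>2$.

These conditions follow from Assumption 1, Definition 2.4 and the initial condition in [8]. We read continuity there as joint continuity, and the quadratic bound on linear derivatives as uniform in $(x,u)$. Some such bound is needed for the expectations in the SMP to exist. The separability Assumption 2 of [8] is not used.

Linear derivatives are determined up to terms independent of $y$, and such terms cancel in all conditions below. For $\phi\in\{b,\sigma,\gamma(\cdot,z)\}$ we normalize $\delta\phi$ to vanish at a fixed point $y_0$. Then $|\delta\phi|\le C$. To see this, apply (2) and (A.1) to $(1-s)\rho+s\delta_y$ and $(1-s)\rho+s\delta_{y_0}$, divide by $s$, and let $s\downarrow0$.

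### 2.3 Relaxed and strict formulations

Let $\mathscr Q$ be the set of predictable $\mathcal P(U)$-valued processes. For $q\in\mathscr Q$, the state $X=X^q$ solves
$$
dX_t=b(X_t,\rho_t,q_t)\,dt+\sigma(X_t,\rho_t,q_t)\,dW_t+\int_Z\gamma(X_{t-},\rho_t,q_t,z)\,\tilde N(dt,dz), \tag{3}
$$
where $\rho_t=\rho[X_{t-},q_t]$. With $\mu_t=\mathcal L(X_t|\mathcal G_t)$, the cost is
$$
J(q)=\mathbb E\Big[\int_0^Tf(X_t,\rho_t,q_t)\,dt+g(X_T,\mu_T)\Big].
$$
The set $\mathscr U$ of strict controls consists of the predictable $U$-valued processes $\alpha$, identified with $q=\delta_\alpha$.

The controls in [8] are adapted and carry left limits in the jump term. We use their predictable versions, which agree with them $dt\otimes d\mathbb P$-a.e. From now on we omit left limits, and we choose versions for which $\mathbb E^1$ and $\mathbb E'$ preserve predictability.

If $d\eta=A\,dt+B\,dW+\int_Z\Gamma\,\tilde N(dt,dz)$, then the Burkholder–Davis–Gundy and Kunita inequalities [3, Section 4.4] and $\lambda(Z)<\infty$ give
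$$
\mathbb E\sup_{s\le t}|\eta_s|^\kappa\le C\,\mathbb E\Big[|\eta_0|^\kappa+\Big(\int_0^t|A_s|ds\Big)^\kappa+\int_0^t\Big(|B_s|^\kappa+\int_Z|\Gamma_s|^\kappa d\lambda\Big)ds\Big]. \tag{4}
$$
By (1), (4) and (A.1), Picard iteration yields a unique solution of (3), and $\mathbb E\sup_t|X_t|^\kappa\le C$.

**Remark 2.1.** This is the relaxed problem of [8]. There the coefficients are evaluated at $\mathscr P(\mathcal L((X_t,q_t)|\mathcal G_t))$, where $\mathscr P(\nu)=\int\delta_x\otimes v\;\nu(dx,dv)$. That measure is $\rho[X_t,q_t]$. Since $\mathscr P$ is affine, (2) shows that the linear derivative of $\phi\circ\mathscr P$ at $(x',v')$ is $\int\delta\phi(x',u')v'(du')$. Hence the adjoint equation and the minimum condition below are also those of [8].

## 3 Stochastic Maximum Principle

Assumption 1 is in force throughout this section.

### 3.1 Hamiltonian and adjoint process

For $\Lambda=(p,P,K)\in\mathbb R^n\times\mathbb R^{n\times d}\times L^2(\lambda;\mathbb R^n)$, define
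$$
H(x,u,\rho,\Lambda):=b\cdot p+\operatorname{tr}(\sigma P^\top)+\int_Z\gamma\cdot K\,d\lambda+f,
$$
with the coefficients evaluated at $(x,\rho,u)$. For $\xi,\Lambda\in L^2(\mathbb P^1)$, a kernel $v$ and $\rho=\rho[\xi,v]$, we introduce the population average of $H$ and its gradient:
$$
\begin{aligned}
\mathbf H(\xi,v,\Lambda)&:=\mathbb E^1[H(\xi,v,\rho,\Lambda)],\\
D\mathbf H(\xi,v,\Lambda)&:=\partial_xH(\xi,v,\rho,\Lambda)+\mathbb E'[\partial_\mu H(\xi',v',\rho,\Lambda')(\xi,v)].
\end{aligned}
$$
Replacing $H$ by $g$ defines $\mathbf g(\xi)$ and $D\mathbf g(\xi)$. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *The following statements hold, as do their analogues for $\mathbf g$.*

*(i) $\|D\mathbf H(\xi,v,\Lambda)\|\le C(1+\|\xi\|+\|\Lambda\|)$, and $D\mathbf H$ is uniformly Lipschitz in $\Lambda$ for the norm $\|\cdot\|$.*

*(ii) Let all arguments depend measurably on a parameter in a space with finite measure $\pi$. Suppose that $\Lambda\in L^2(\pi\otimes\mathbb P^1)$, that $\xi_m\to\xi$ in $L^2(\pi\otimes\mathbb P^1)$, and that $|v_m-v|(U)\to0$ in measure. Then $D\mathbf H(\xi_m,v_m,\Lambda)\to D\mathbf H(\xi,v,\Lambda)$ weakly in $L^2(\pi\otimes\mathbb P^1)$ and strongly in $L^s(\pi\otimes\mathbb P^1)$ for $1\le s<2$.*

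*(iii) For $\xi,\eta\in L^2(\mathbb P^1)$,*
$$\mathbf H(\xi+\eta,v,\Lambda)-\mathbf H(\xi,v,\Lambda)=\int_0^1\langle D\mathbf H(\xi+r\eta,v,\Lambda),\eta\rangle\,dr.$$

Fix $q\in\mathscr Q$ with state $X$. Its adjoint equation, for $\Lambda_t=(p_t,P_t,K_t)$, is
$$
dp_t=-D\mathbf H(X_t,q_t,\Lambda_t)\,dt+P_t\,dW_t+\int_ZK_t(z)\,\tilde N(dt,dz),\qquad p_T=D\mathbf g(X_T). \tag{5}
$$

**Lemma 3.2.** *Equation (5) has a unique adapted solution with $P,K$ predictable and $\mathbb E[\sup_t|p_t|^2+\int_0^T|\Lambda_t|^2dt]<\infty$.*

Write $\mathbf H_t(\xi,v):=\mathbf H(\xi,v,\Lambda_t)$ and $D_t:=D\mathbf H_t(X_t,q_t)$. The function minimized in the SMP is
$$
h_t(u):=H(X_t,u,\rho_t,\Lambda_t)+\mathbb E'\big[\delta H(X'_t,q'_t,\rho_t,\Lambda'_t)(X_t,u)\big].
$$
For all $u,u'\in U$ and all $\bar\rho$ with first marginal $\mu_t$, Assumption 1 gives
$$
\begin{aligned}
&|H(X_t,u,\bar\rho,\Lambda_t)|+|\delta H(X'_t,u',\bar\rho,\Lambda'_t)(X_t,u)|\\
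&\qquad\le C\big(1+|X_t|^2+|X'_t|^2+\|X_t\|^2+|\Lambda_t|^2+|\Lambda'_t|^2\big).
\end{aligned}\tag{6}
$$
The right-hand side is integrable in all variables. Thus, after setting $h=0$ on a predictable null set, $h$ is predictable and continuous in $u$.

**Lemma 3.3 (Increment Formula).** *For $v\in\mathscr Q$ and $\eta=X^v-X$,*
$$
\begin{aligned}
J(v)-J(q)={}&\mathbb E\int_0^T\big[\mathbf H_t(X_t+\eta_t,v_t)-\mathbf H_t(X_t,q_t)-\langle D_t,\eta_t\rangle\big]dt\\
&+\mathbb E\big[\mathbf g(X_T+\eta_T)-\mathbf g(X_T)-\langle p_T,\eta_T\rangle\big].
\end{aligned}\tag{7}
$$

*Proof.* Let $\Delta\phi$ be the value of a coefficient $\phi$ along $v$ minus its value along $q$. Since $\eta_0=0$, Itô's product rule gives
$$
\mathbb E[p_T\cdot\eta_T]=\mathbb E\int_0^T\Big[\Delta b\cdot p_t+\operatorname{tr}(\Delta\sigma P_t^\top)+\int_Z\Delta\gamma\cdot K_t\,d\lambda-D_t\cdot\eta_t\Big]dt.
$$
The local martingales have mean zero because $\sup|p|$, $\sup|\eta|$ and the integrands in their equations are square-integrable. The $\mathbb E^1$-average of the first three terms is $\mathbf H_t(X_t+\eta_t,v_t)-\mathbf H_t(X_t,q_t)-\mathbb E^1\Delta f$. Substituting this into $J(v)-J(q)=\mathbb E[\int_0^T\Delta f\,dt+\Delta g]$ proves (7). $\square$

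### 3.2 First-order variation

For each $m\ge1$ we use one of two families of weights $\theta^1,\dots,\theta^m$.

**(R)** *Constant weights:* $\theta^j\equiv1/m$.

**(S)** *Staggered weights.* Partition $\Omega^1$ into sets $A_1,\dots,A_m\in\mathcal H_0$ of equal probability. This is possible because $\mathcal H_0$ supports a uniform variable. Partition $[0,T]$ into intervals $I_1,\dots,I_m$ of equal length. With indices modulo $m$, put
$$\theta^j_t:=\sum_{i=1}^m\mathbf 1_{A_i}\mathbf 1_{I_{i+j}}(t).$$

Both families are predictable, take values in $[0,1]$, and satisfy
$$
\sum_{j=1}^m\theta^j_t=1,\qquad \mathbb E^1\theta^j_t=\frac1m,\qquad\int_0^T\theta^j_t\,dt=\frac Tm. \tag{8}
$$

**Proposition 3.4.** *Let $v\in\mathscr Q$ and $q^j:=q+\theta^j(v-q)$. In case (S), assume also that, $dt\otimes d\mathbb P$-a.e.,*
$$
\sigma(X_t,\rho_t,v_t-q_t)=0,\qquad\gamma(X_t,\rho_t,v_t-q_t,\cdot)=0\quad\lambda\text{-a.e.} \tag{9}
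$$
*Then, in both cases,*
$$
\lim_{m\to\infty}\sum_{j=1}^m\big[J(q^j)-J(q)\big]=\mathbb E\int_0^Th_t(v_t-q_t)\,dt.
$$

*Proof.* **Step 1: the state moves by $O(1/m)$.** Put $\eta^j=X^{q^j}-X$ and $\zeta=1+\sup_t|X_t|+\|\sup_t|X_t|\|$, so that $\zeta\in L^\kappa$. By (8),
$$
\mathbb E^1\big[|q^j_t-q_t|(U)\big]\le2/m. \tag{10}
$$
By (1) and (A.1), the coefficient of $d\eta^j$ corresponding to $\phi\in\{b,\sigma,\gamma(\cdot,z)\}$ therefore has the form
$$
\theta^j_t\,\phi(X_t,\rho_t,v_t-q_t)+e_t,\qquad|e_t|\le C\big(|\eta^j_t|+\mathbb E^1|\eta^j_t|+1/m\big).
$$
The first term is bounded by $C\zeta\theta^j_t$. For $\phi=b$, its time integral is at most $C\zeta/m$ by (8). For $\phi=\sigma,\gamma$, the term itself is at most $C\zeta/m$ in case (R), and it vanishes in case (S). Now (4) and Gronwall's lemma give
$$
\Big(\mathbb E\sup_t|\eta^j_t|^\kappa\Big)^{1/\kappa}\le C/m. \tag{11}
$$

**Step 2: the change of state contributes $o(1/m)$.** By (7) and Lemma 3.1(iii),
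$$
J(q^j)-J(q)=\mathbb E\int_0^T\big[\mathbf H_t(X_t,q^j_t)-\mathbf H_t(X_t,q_t)\big]dt+R^j,
$$
where
$$
R^j=\int_0^1\mathbb E\Big[\int_0^T\big(D\mathbf H_t(X_t+r\eta^j_t,q^j_t)-D_t\big)\cdot\eta^j_t\,dt+\big(D\mathbf g(X_T+r\eta^j_T)-p_T\big)\cdot\eta^j_T\Big]dr.
$$
For each $m$, choose $j$ maximizing $|R^j|$. By (10) and (11), Lemma 3.1(ii) applies along this sequence, with parameter $(r,t,\omega^2)$ for $\mathbf H$ and $(r,\omega^2)$ for $\mathbf g$. Both differences of gradients tend to zero in $L^{\kappa/(\kappa-1)}$, since $\kappa/(\kappa-1)<2$. Hölder's inequality and (11) yield $\max_j|R^j|=o(1/m)$. Hence $\sum_jR^j\to0$.

**Step 3: the remaining terms add up to $h$.** We suppress $t$ and set
$$\rho^{j,r}:=\rho[X,q+r\theta^j(v-q)]=\rho+r\,\mathbb E^1[\theta^j\,\delta_X\otimes(v-q)],$$
$$
\Psi(\bar\rho,\hat\rho):=H(X,v-q,\bar\rho,\Lambda)+\delta H(X',q',\hat\rho,\Lambda')(X,v-q).
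$$
Linearity in the control argument and (2) give
$$
\begin{aligned}
\mathbf H(X,q^j)-\mathbf H(X,q)
&=\mathbb E^1\big[\theta^jH(X,v-q,\rho^{j,1},\Lambda)\big]\\
&\quad+\mathbb E'\big[H(X',q',\rho^{j,1},\Lambda')-H(X',q',\rho,\Lambda')\big]\\
&=\int_0^1\mathbb E^1\mathbb E'\big[\theta^j\,\Psi(\rho^{j,1},\rho^{j,r})\big]dr.
\end{aligned}\tag{12}
$$
We have $\mathbb E'\Psi(\rho,\rho)=h(v-q)$ and $\sum_j\theta^j=1$. So the sum of (12) over $j$ differs from $\mathbb E^1h(v-q)$ by at most
$$
\int_0^1\mathbb E^1\mathbb E'\max_j\big|\Psi(\rho^{j,1},\rho^{j,r})-\Psi(\rho,\rho)\big|\,dr.
$$
By (1) and (10), $\mathcal W_2(\rho^{j,r},\rho)\le C/\sqrt m$. The maximum therefore tends to zero pointwise, and it is dominated by (6). Integrating in $(t,\omega^2)$ and applying dominated convergence completes the proof. $\square$

### 3.3 Necessary condition for optimal relaxed control

We use the measurable maximum theorem [2, Theorem 18.19] in the following form. Let $F_t(\omega)$ be a predictable nonempty compact subset of $U$, meaning that $\{F\cap O\ne\emptyset\}$ is predictable for every open $O$. Let $\varphi_t(\omega,u)$ be predictable and continuous in $u$. Then the set of minimizers of $\varphi_t$ over $F_t$ is again predictable, nonempty and compact, and it has a predictable selection.

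The next result is [8, Theorem 3.7].

**Theorem 3.5 (Necessary Condition for Relaxed Control).** *Let Assumption 1 hold, and let $q$ minimize $J$ over $\mathscr Q$. Then (5) has a unique square-integrable solution and, $dt\otimes d\mathbb P$-a.e.,*
$$
h_t(q_t)\le h_t(v)\qquad\text{for all }v\in\mathcal P(U). \tag{13}
$$

*Proof.* The first assertion is Lemma 3.2. Choose $\beta\in\mathscr U$ with $h_t(\beta_t)=\min_Uh_t$. Apply Proposition 3.4 with $v=\delta_\beta$ and weights (R). Since $J(q^j)\ge J(q)$, we obtain $\mathbb E\int_0^T[\min_Uh_t-h_t(q_t)]\,dt\ge0$. The integrand is nonpositive, so it vanishes a.e. $\square$

### 3.4 Necessary condition for optimal strict control

For $q=\delta_\alpha$, define
$$
U_t:=\big\{u\in U:\ \sigma(X_t,\rho_t,u)=\sigma(X_t,\rho_t,\alpha_t),\ \ \gamma(X_t,\rho_t,u,\cdot)=\gamma(X_t,\rho_t,\alpha_t,\cdot)\ \ \lambda\text{-a.e.}\big\}.
$$

**Theorem 3.6 (Necessary Condition for Strict Control).** *Let Assumption 1 hold, and let $\alpha$ minimize $J$ over $\mathscr U$. Then, $dt\otimes d\mathbb P$-a.e.,*
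$$
h_t(\alpha_t)\le h_t(u)\qquad\text{for all }u\in U_t. \tag{14}
$$
*In particular, if $\sigma=\sigma(x,\rho)$ and $\gamma=\gamma(x,\rho,z)$, where $\rho$ is the joint state-control law, then the inequality holds for all $u\in U$.*

*Proof.* The set $U_t$ contains $\alpha_t$. It is therefore the set of minimizers of
$$
u\mapsto|\sigma(X_t,\rho_t,\delta_u-\delta_{\alpha_t})|^2+\int_Z|\gamma(X_t,\rho_t,\delta_u-\delta_{\alpha_t},z)|^2\lambda(dz),
$$
which is predictable and continuous in $u$. Two applications of the measurable maximum theorem give $\beta\in\mathscr U$ minimizing $h_t$ over $U_t$.

The control $v=\delta_\beta$ satisfies (9). The weights (S) take only the values 0 and 1, so each $q^j$ is strict and $J(q^j)\ge J(\alpha)$. Proposition 3.4 gives $\mathbb E\int_0^T[h_t(\beta_t)-h_t(\alpha_t)]\,dt\ge0$. Again the integrand is nonpositive, so it vanishes a.e. $\square$

### 3.5 Sufficient condition

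**Theorem 3.7 (Sufficient Condition).** *Let Assumption 1 hold, let $q\in\mathscr Q$ satisfy (13), and let $\mathbf g$ be convex on $L^2(\mathbb P^1)$. Suppose that, for a.e. $(t,\omega^2)$,*

*(i) $v\mapsto\mathbf H_t(X_t,v)$ is convex on the set of kernels;*

*(ii) $\xi\mapsto\mathbf H^*_t(\xi):=\inf_v\mathbf H_t(\xi,v)$ is convex on $L^2(\mathbb P^1)$.*

*Then $q$ minimizes $J$ over $\mathscr Q$. If $q$ is strict, it also minimizes $J$ over $\mathscr U$.*

*Proof.* Fix $(t,\omega^2)$ outside a null set. Formula (12) holds with any constant $s\in[0,1]$ in place of $\theta^j$. It shows that $s\mapsto\mathbf H(X,q+s(v-q))$ has right derivative $\mathbb E^1h(v-q)\ge0$ at zero. By (i), $\mathbf H(X,q)=\mathbf H^*(X)$. By (ii), for any $\eta$, $v$ and $s>0$,
$$
\begin{aligned}
\mathbf H(X+\eta,v)-\mathbf H(X,q)&\ge\mathbf H^*(X+\eta)-\mathbf H^*(X)\\
&\ge\frac{\mathbf H^*(X)-\mathbf H^*(X-s\eta)}s\ge\frac{\mathbf H(X,q)-\mathbf H(X-s\eta,q)}s .
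\end{aligned}
$$
By Lemma 3.1, the last quotient tends to $\langle D_t,\eta\rangle$ as $s\downarrow0$. So the first bracket in (7) is nonnegative. The second is nonnegative by the convexity of $\mathbf g$. $\square$

## 4 Two Counterexamples

In both examples $n=d=1$, $X_0=0$, and no coefficient depends on the law. Both satisfy Assumptions 1 and 2 of [8].

**Example 4.1 (The set $U_t$ cannot be enlarged).** Let $U$ be any compact control set and fix $a\in U$. Take $b=0$ and any bounded coefficients $\sigma(u)$ and $\gamma(u,z)$ that are continuous in $u$. Put $S(u)=(\sigma(u),\gamma(u,\cdot))\in\mathbb R\times L^2(\lambda)$ and
$$
g(x)=x^2,\qquad f(u)=\tfrac12|S(u)-S(a)|^2-|S(u)|^2 .
$$
By the Itô isometry, every strict control satisfies
$$
J(\alpha)=\tfrac12\,\mathbb E\int_0^T|S(\alpha_t)-S(a)|^2dt.
$$
Hence $\alpha\equiv a$ is optimal in $\mathscr U$. Its adjoint process is $p_t=2X_t$, $(P_t,K_t)=2S(a)$, so
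$$
h_t(u)-h_t(a)=2S(a)\cdot\big(S(u)-S(a)\big)+f(u)-f(a)=-\tfrac12|S(u)-S(a)|^2 .
$$
The inequality in (14) thus fails at **every** $u\notin U_t$. Whenever $S$ is not constant, this contradicts [8, Theorem 3.19], which asserts the inequality on all of $U$. Control of the diffusion alone, or of the jumps alone, is enough.

The step that fails in [8] is the equality of the strict and relaxed values, Proposition 3.16 there. Take $U=\{0,1\}$, $\sigma(u)=u$, $\gamma=0$ and $a=0$, so that $f(u)=-u^2/2$. The strict value is $0$. The relaxed control $\frac34\delta_0+\frac14\delta_1$ has state $W/4$ and cost $T/16-T/8<0$.

**Example 4.2 (Convexity for each fixed control is not sufficient).** Take
$$
T=1,\quad U=\{0,1\},\quad b=u,\quad\sigma=\gamma=0,\quad f=u(1-4x),\quad g=0 .
$$
The Hamiltonian $H=up+u(1-4x)$ is affine in $x$ and does not depend on the law. So is its average against any relaxed control. The convexity in the state and the law required by [8, Theorems 3.10 and 3.20] therefore holds.

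For $\alpha\equiv0$ we have $X=0$, $\Lambda=0$ and $h_t(u)=u$. The strict and relaxed minimum conditions both hold. However, $J(0)=0$, while $\alpha\equiv1$ has cost $\int_0^1(1-4t)\,dt=-1$. This contradicts both theorems. Their proof treats convexity in the state and linearity in the relaxed control as joint convexity, which fails for the term $-4xu$.

## Appendix A Proofs of Auxiliary Results for Section 3

*Proof of Lemma 3.1.* We treat $\mathbf H$. The case of $\mathbf g$ is obtained by taking $\Lambda=0$ and $f=g$. For fixed $\Lambda$, the functions $H$, $\partial_xH$, $\delta H$ and $\partial_\mu H$ are jointly continuous, by dominated convergence in $z$.

(i) Write $D\mathbf H=\mathbb E'\Xi$, where
$$
\Xi=\partial_xH(\xi,v,\rho,\Lambda)+\partial_\mu H(\xi',v',\rho,\Lambda')(\xi,v).
$$
The contribution of $b,\sigma,\gamma$ is linear in $(\Lambda,\Lambda')$ and bounded by $C(|\Lambda|+|\Lambda'|)$. Since $\rho=\rho[\xi,v]$, Jensen's inequality and (A.2) give
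$$
\mathbb E^1|\partial_\mu f(\xi',\rho,v')(\xi,v)|^2\le\int_U\|\partial_\mu f(\xi',\rho,u')\|_{L^2(\rho)}^2v'(du')\le C(1+|\xi'|+\|\xi\|)^2 .
$$
Together with the bound on $\partial_xf$, this yields
$$
\mathbb E^1\mathbb E'|\Xi|^2\le C(1+\|\xi\|^2+\|\Lambda\|^2). \tag{15}
$$
Both assertions follow.

(ii) By (1), every subsequence has a further subsequence along which $\xi_m\to\xi$, $|v_m-v|(U)\to0$ and $\rho[\xi_m,v_m]\to\rho[\xi,v]$ almost everywhere. Joint continuity and the compactness of $U$ then give $\Xi_m\to\Xi$ a.e. So the full sequence converges in measure. It is bounded in $L^2$ by (15), and hence converges weakly in $L^2$ and strongly in $L^s$ for $s<2$. The operator $\mathbb E'$ preserves both convergences.

(iii) Suppose first that $\xi,\eta$ are bounded. The measures $\rho_r=\rho[\xi+r\eta,v]$, $r\in[0,1]$, and their mixtures are supported in one compact set. The probability measures on that set form a $\mathcal W_2$-compact set. Thus, for fixed $\Lambda$, the derivatives $\partial_xH$ and $\partial_\mu H$ are uniformly continuous on the relevant arguments, and they are bounded there by a constant times $1+|\Lambda|$. Apply (2) to $\rho_r$ and $\rho_{r+s}$, divide by $s$, and let $s\to0$. This gives
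$$
\frac d{dr}H(x,u,\rho_r,\Lambda)=\mathbb E'\big[\partial_\mu H(x,u,\rho_r,\Lambda)(\xi'+r\eta',v')\cdot\eta'\big],
$$
which is continuous in $(x,r)$. We may now differentiate $\mathbf H(\xi+r\eta,v,\Lambda)$ under $\mathbb E^1$. Exchanging $\omega^1$ with its copy in the $\partial_\mu H$ term proves the formula.

In general, multiply $\xi$ and $\eta$ by $\mathbf 1_{\{|\xi|+|\eta|\le k\}}$ and let $k\to\infty$. The left-hand side converges by continuity and quadratic growth. For each $r$, the inner product on the right converges, because its first factor converges weakly in $L^2$ by (ii) and its second converges strongly. By (i), it is bounded uniformly in $r$ and $k$, so the integrals converge. $\square$

*Proof of Lemma 3.2.* Every square-integrable $\mathbb F$-martingale is the sum of its initial value and stochastic integrals of square-integrable predictable processes against $W$ and $\tilde N$. This is the representation theorem in [16, Section 2]. The independent initial $\sigma$-field is included by multiplying by bounded $\mathcal H_0$-measurable variables and using density.

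Given a square-integrable predictable $\Lambda$, freeze the driver of (5) at $D\mathbf H(X_t,q_t,\Lambda_t)$. By Lemma 3.1(i), the driver and the terminal value are square-integrable. Martingale representation therefore gives a unique solution $\Lambda^+$.

For two inputs, apply Itô's formula to $e^{ct}|p^+_t-\bar p^+_t|^2$ with $c>1$. Use $2ab\le(c-1)a^2+b^2/(c-1)$ and the Lipschitz bound of Lemma 3.1(i). This gives
$$
\mathbb E\int_0^Te^{ct}|\Lambda^+_t-\bar\Lambda^+_t|^2dt\le\frac C{c-1}\,\mathbb E\int_0^Te^{ct}|\Lambda_t-\bar\Lambda_t|^2dt .
$$
For large $c$, the map $\Lambda\mapsto\Lambda^+$ is a contraction. Its fixed point is the unique solution of (5), and Doob's inequality gives $\mathbb E\sup_t|p_t|^2<\infty$. $\square$
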